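# A SHORT PROOF OF THE 1/2 AND 4/5 RATIOS FOR MAXIMIZING A CLASS OF NONNEGATIVE UTILITY FUNCTIONS OVER THE VERTICES OF A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Gómez showed how to approximately maximize $c'x+g(d'x)$ over the vertices of a polytope when $g$ is monotone and concave and both terms are nonnegative at the vertices. Their ratio is $1/2$ in general and $4/5$ for the square root, with a corresponding ratio for every power $z^p$, $0<p<1$. We prove all of these ratios in a few lines, by replacing $g$ with a single chord and maximizing the resulting affine function. The proof needs neither an optimal solution of the continuous relaxation nor a rounding step, and the associated algorithm makes at most three calls to a linear optimization oracle. The guarantee for the original rounding algorithm follows as a corollary. Under the corresponding sign condition, so does the $1.25$ bound for robust conic quadratic minimization.

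**Keywords:** concave utility, approximation algorithm, chord, linear optimization oracle, robust optimization.

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be a nonempty polytope with vertex set $V_X$, let $c,d\in\mathbb R^n$, and let $g$ be monotone and concave on an interval containing $\{d'x:x\in X\}$. This note concerns the problem

$$\max_{x\in V_X}\ f(x):=c'x+g(d'x) \tag{1}$$

under the sign condition

$$c'x\ge 0\quad\text{and}\quad g(d'x)\ge 0\qquad\text{for all }x\in V_X. \tag{2}$$

Problem (1) models questions in reliability, assortment planning and project scheduling. By the *root case* we mean that $g(z)=z^p$ with $0<p<1$ and that $d'x\ge0$ on $V_X$. For this case, put

$$\kappa_p:=\max_{0\le s\le 1}\,(s^p-s)=(1-p)\,p^{p/(1-p)}.$$

The maximum is attained at $s=p^{1/(1-p)}$, and $\kappa_{1/2}=1/4$.

The main result of Atamtürk and Gómez (2017, Propositions 7 and 8, Corollary 2) is that, under (2), one can find a vertex whose value is at least $1/2$ of the continuous optimum $\max_{x\in X}f(x)$. In the root case the fraction improves to $1/(1+\kappa_p)$, which is $4/5$ for the square root.

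Their argument, the only earlier one we know for these ratios on general polytopes, has four steps. It solves the continuous relaxation, moves the solution to an edge of $X$, recovers the endpoints of that edge, and bounds the loss from rounding to the better endpoint. In the root case the last step also uses a lemma, proved by differentiation, that locates the worst position of an endpoint.

We draw one chord of $g$ across the whole range of $d'x$ instead. This turns the objective into an affine function, which is maximized at a vertex, so there is nothing to round. The first three steps and the differentiation lemma are no longer needed, and one inequality gives all the ratios.

**Connections to earlier work.** Underestimating a concave function by its chord is a classical device in global minimization (Falk and Soland 1969). Magnanti and Stratila (2012) study piecewise-linear approximations for concave minimization. The distance from $g$ to a chord, and with it the expression $s^p-s$, already appears in inequalities (23) and (25) of Atamtürk and Gómez, where the chord belongs to the optimal edge. The constants and the tight examples below are theirs. What we add is the observation that a chord chosen in advance gives the same constants, so that the edge never has to be found.

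Objectives of the form (1) also arise in combinatorial bandits. Perrault et al. (2019) treat them on matroids through submodularity, and Cuvelier et al. (2020) use budgeted linear maximization. We require neither a matroid nor an oracle for budgeted problems.

Section 2 proves the main result and derives its consequences; the proof itself is contained in Sections 2.1 and 2.2. Section 3 deals with bit complexity, and Section 4 concludes. The $\mathcal{NP}$-hardness results of Atamtürk and Gómez are independent of the approximation theorem, and we do not revisit them.

## 2. Approximation analysis

Replacing $d$ by $-d$ and $g(z)$ by $g(-z)$ leaves $f$ unchanged. We therefore assume that $g$ is non-decreasing.

### 2.1. Approximation algorithm

The *chord* of $g$ on $[\alpha,\beta]$ is the affine function $\ell$ that agrees with $g$ at $\alpha$ and at $\beta$. If $\alpha=\beta$, we take $\ell$ to be constant.

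> **Algorithm 1** Chord algorithm.
>
> **Input:** $X$, $c$, $d$, $g$. **Output:** a vertex $v$ of $X$.
>
> 1. Find a vertex $w$ maximizing $d'x$ over $X$, and set $\beta=d'w$.
> 2. Set $\alpha=0$ in the root case, and $\alpha=\min_{x\in X}d'x$ otherwise.
> 3. Let $\ell$ be the chord of $g$ on $[\alpha,\beta]$.
> 4. Return a vertex $v$ maximizing $L(x):=c'x+\ell(d'x)$ over $X$.

The algorithm calls a linear optimization oracle twice in the root case and three times otherwise.

### 2.2. Approximation ratio

**Proposition 1.** *Assume (2). The vertex $v$ returned by Algorithm 1 satisfies*

$$f(x)\le(1+\kappa)f(v)\qquad\text{for all }x\in X,$$

*where $\kappa=1$ in general and $\kappa=\kappa_p$ in the root case. In particular, the approximation ratio is $1/2$ in general and $4/5$ for the square root.*

*Proof.* On $[\alpha,\beta]$ we have

$$0\le g-\ell\le\kappa\, g(\beta). \tag{3}$$

The left inequality is concavity. The right one holds with $\kappa=1$ because $g\le g(\beta)$ and $\ell\ge g(\alpha)\ge0$. In the root case it holds with $\kappa=\kappa_p$ because $g(s\beta)-\ell(s\beta)=(s^p-s)\,g(\beta)$ for $0\le s\le1$.

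Since $c'w\ge0$, we have $g(\beta)\le L(w)\le L(v)$. Hence, for every $x\in X$,

$$f(x)\ \le\ L(x)+\kappa\, g(\beta)\ \le\ (1+\kappa)L(v)\ \le\ (1+\kappa)f(v). \tag{4}$$

This proves the claim. $\square$

*Remark 1.* The chain (4) uses only (3), the inequality $c'w\ge0$, and the fact that $d'x\in[\alpha,\beta]$ on $X$. It therefore applies to any $\alpha\le\min_{x\in X}d'x$ and any $\kappa\ge0$ for which (3) holds.

*Remark 2 (Tightness).* As Atamtürk and Gómez observed, the bounds on the gap of the continuous relaxation cannot be improved. Suppose that $g(0)=0$ and $\beta>0$. Take $X=\{(1-s,s):0\le s\le1\}$, $c=(g(\beta),0)$ and $d=(0,\beta)$. Both vertices have value $g(\beta)$, while

$$f(1-s,s)=g(\beta)+g(s\beta)-s\,g(\beta).$$

For $g(z)=z^p$, the maximum over $s$ is exactly $(1+\kappa_p)g(\beta)$. For each of $1-e^{-z}$, $\ln(1+z)$ and $z/(1+z)$, and for fixed $s>0$, we have $g(s\beta)/g(\beta)\to1$ as $\beta\to\infty$. Then $f(1-s,s)/g(\beta)\to2-s$, and $s$ may be arbitrarily small.

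### 2.3. Rounding the continuous relaxation

Because Proposition 1 holds for every polytope, it also gives the guarantee for the original algorithm.

**Corollary 1.** *Let $S\subseteq\mathbb R^n$ be finite and nonempty, and suppose that (2) holds with $S$ in place of $V_X$. Then every $x^*\in\operatorname{conv}S$ satisfies*

$$f(x^*)\le(1+\kappa)\max_{x\in S}f(x),$$

*where $\kappa=1$ in general, and $\kappa=\kappa_p$ if $g(z)=z^p$ with $0<p<1$ and $d'x\ge0$ on $S$.*

*Proof.* Apply Proposition 1 to $\operatorname{conv}S$, whose vertices lie in $S$. $\square$

The algorithm of Atamtürk and Gómez finds a continuous optimum $x^*$ at a vertex or on an edge of $X$, and returns that vertex or the better endpoint. Its guarantee is thus the case $|S|\le2$ of Corollary 1. Any other decomposition of $x^*$ into vertices serves equally well. The corollary also covers their extension to unbounded polyhedra, where $S$ consists of two feasible integer points, provided that the sign conditions hold at those points.

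*Remark 3.* The existence of an optimum on an edge is needed only to run their algorithm. For completeness, here is their argument. Given a continuous optimum $x_0$, let $x^*$ be a vertex of the slice $\{x\in X:d'x=d'x_0\}$ that maximizes $c'x$. Then $x^*$ is also a continuous optimum. If the smallest face of $X$ containing $x^*$ had dimension at least two, $x^*$ could move both ways within that face along a direction orthogonal to $d$. It would then not be a vertex of the slice.

### 2.4. Robust conic quadratic optimization

Let $X\subseteq\mathbb R^n_+$ be a nonempty polytope and let $Z\subseteq\mathbb R^m$ be nonempty. For $c_0,\dots,c_n\in\mathbb R^m$ and positive semidefinite matrices $Q_0,\dots,Q_n$, define

$$F(z,x)=c_0'z+\sum_{i=1}^n(c_i'z)x_i+\sqrt{z'Q_0z+\sum_{i=1}^n(z'Q_iz)x_i}.$$

The nominal, robust and relaxed robust values are, respectively,

$$\omega_{\rm n}=\inf_{z\in Z}F(z,0),\qquad \omega_{\rm d}=\inf_{z\in Z}\max_{x\in V_X}F(z,x),\qquad \omega_{\rm c}=\inf_{z\in Z}\max_{x\in X}F(z,x).$$

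The next statement is Corollary 3 of Atamtürk and Gómez, with the sign condition on the inner problem written out.

**Corollary 2.** *Suppose that $\omega_{\rm n}$ is finite and that $c_i'z\ge0$ for all $z\in Z$ and $i=1,\dots,n$. Then*

$$\omega_{\rm c}-\omega_{\rm n}\le\tfrac54(\omega_{\rm d}-\omega_{\rm n}).$$

*Proof.* Fix $z\in Z$ and let $r=\sqrt{z'Q_0z}$. The function $x\mapsto F(z,x)-F(z,0)$ has the form (1), with nonnegative coefficient vectors and $g(t)=\sqrt{r^2+t}-r$.

Take $\alpha=0$, and write $u=\sqrt{r^2+t}$ and $R=\sqrt{r^2+\beta}$. If $\beta>0$, then $\ell(t)=t/(R+r)$, and for $t\in[0,\beta]$,

$$0\le g(t)-\ell(t)=\frac{(u-r)(R-u)}{R+r}\le\frac{(R-r)^2}{4(R+r)}\le\frac{g(\beta)}4.$$

So (3) holds with $\kappa=1/4$, as it trivially does when $\beta=0$. By Remark 1,

$$\max_{x\in X}F(z,x)\le\tfrac54\max_{x\in V_X}F(z,x)-\tfrac14F(z,0)\le\tfrac54\max_{x\in V_X}F(z,x)-\tfrac14\,\omega_{\rm n}.$$

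Taking infima over $z$ finishes the proof. $\square$

If in addition $\omega_{\rm n}\ge0$, any minimizer of the relaxed problem has robust cost at most $\omega_{\rm c}\le1.25\,\omega_{\rm d}$.

## 3. Implementation

The slope of the chord may be irrational. We check here that this costs nothing in the ratio when running time is measured in bits.

Suppose that $c$ and $d$ are rational and that $X$ is given by rational inequalities. We use two standard facts (Schrijver 1986, Chapters 10 and 13). The vertices of $X$ have encoding length bounded by an explicit polynomial in the input size. A vertex maximizing a rational linear function over $X$ can be found in polynomial time.

Like the last step of the original algorithm, the implementation compares the values of $f$ at two vertices.

**Proposition 2.** *Assume (2), and suppose that the values of $f$ at two given vertices can be compared in polynomial time.*

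*(a) A vertex of value at least $\frac12\max_{x\in X}f(x)$ can be found in polynomial time.*

*(b) In the root case, suppose also that for rational $\beta>0$ the number $\beta^{p-1}$ can be approximated within $2^{-k}$ in time polynomial in $k$ and the encoding length of $\beta$. Then a vertex of value at least $\max_{x\in X}f(x)/(1+\kappa_p)$ can be found in polynomial time.*

*Proof.* (a) The standard better-of-two argument avoids the slope altogether. Let the vertices $u$ and $w$ maximize $c'x$ and $d'x$, respectively. By (2), every $x\in X$ satisfies

$$f(x)\le c'u+g(d'w)\le f(u)+f(w).$$

Return the better of $u$ and $w$.

(b) If $\beta=0$, the slope is zero and Algorithm 1 runs as stated. Otherwise the slope is $\sigma=\beta^{p-1}$. Let $T$ be the set of numbers $(c'x-c'y)/(d'y-d'x)$, where $x,y\in V_X$ and $d'x\ne d'y$. Their denominators are bounded by an explicit integer $K$ of polynomial length, so distinct members of $T$ differ by at least $1/K^2$.

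Compute rationals $\sigma^-\le\sigma\le\sigma^+$ with $\sigma^+-\sigma^-<1/K^2$, and vertices $v^\pm$ maximizing $(c+\sigma^\pm d)'x$. At least one of the intervals $[\sigma^-,\sigma)$ and $(\sigma,\sigma^+]$ misses $T$. Suppose the first does; the other case is symmetric.

For any vertex $y$, the affine function $s\mapsto(c+sd)'(y-v^-)$ is nonpositive at $\sigma^-$. If it were positive at $\sigma$, it would have a root in $[\sigma^-,\sigma)$, and that root would belong to $T$. Hence $v^-$ maximizes $(c+\sigma d)'x$ and is a valid output of Algorithm 1. Return whichever of $v^-$ and $v^+$ has the larger value of $f$. $\square$

For the square root both computational hypotheses hold: the slope is approximated by bisection, and two values of $f$ are compared by squaring twice while tracking signs. Thus, under (2), the ratio $4/5$ is attained in polynomial time with no further assumption.

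## 4. Conclusions

Under the sign condition (2), the approximation ratios of Atamtürk and Gómez all follow from the chain (4). The function $g$ enters only through its largest distance from one chord, measured relative to $g(\beta)$. The same chain justifies their rounding algorithm and their robust bound, and it shows that at most three linear optimizations attain the worst-case ratios. These are worst-case statements only: on particular instances, solving the continuous relaxation may still give a better vertex or a sharper upper bound.

## References

Atamtürk, A. and Gómez, A. (2017). Maximizing a class of utility functions over the vertices of a polytope. *Operations Research*, 65:433–445. Statement and equation numbers refer to BCOL Research Report 15.05.

Cuvelier, T., Combes, R., and Gourdin, E. (2020). Statistically efficient, polynomial time algorithms for combinatorial semi bandits. arXiv:2002.07258.

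Falk, J. E. and Soland, R. M. (1969). An algorithm for separable nonconvex programming problems. *Management Science*, 15:550–569.

Magnanti, T. L. and Stratila, D. (2012). Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148.

Perrault, P., Perchet, V., and Valko, M. (2019). Exploiting structure of uncertainty for efficient matroid semi-bandits. In *Proceedings of the 36th International Conference on Machine Learning*. arXiv:1902.03794.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.
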